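# The Memory Cost of Competitive Online Generalized Linear Regression under Square Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much memory is needed to compete online with generalized linear models under the square loss. Against linear experts, a fixed number of running sums gives logarithmic regret. Against logistic, probit and complementary log-log experts, Zhdanov and Vovk obtained logarithmic regret by keeping the whole history. We prove that, for such experts with norm up to a sufficiently large fixed power of $T$, the optimal regret over $T$ steps with $S$ bits of memory is $1+T/S^2$, up to logarithmic factors. In particular, about $\sqrt T$ bits are necessary and sufficient for logarithmic regret. Our algorithm is deterministic, and with this much memory it attains the Zhdanov–Vovk bound up to an additive constant. The lower bound holds for deterministic strategies in every dimension $n\ge3$. In polylogarithmic dimension it holds for randomized strategies, even on i.i.d. data. No complexity assumption is used.

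**Keywords:** online prediction, square loss function, generalized linear models, bounded memory, defensive forecasting.

## 1 Introduction

Generalized linear models are a standard tool for predicting bounded outcomes. Zhdanov and Vovk [25] showed that one can compete with them online under the square loss, with logarithmic regret, although the loss is not convex in the parameter. Their algorithm, the AAGLM, extends the Aggregating Algorithm for Regression (AAR) [24], which competes with linear experts.

The two algorithms differ greatly in cost. The AAR summarizes the past by one matrix and one vector. The AAGLM keeps every example and revisits all of them at each Monte Carlo iteration. Its authors remark that the problem seems analytically intractable, and they ask for a cheaper algorithm. This raises a question that does not depend on the method of integration: does the past have a short summary that suffices for competitive prediction?

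We show that the shortest such summary has about $\sqrt T$ bits. Thus no finite-precision recursion of the size of the AAR exists, however its updates are computed. On the other hand, all but about $\sqrt T$ of the examples can be discarded at the price of a constant in the loss bound. We also find the whole trade-off: $S$ bits give regret about $1+T/S^2$. The best earlier bound known to us is about $1+T/S$, obtained by restarting the AAGLM whenever its memory is full. We know of no earlier memory lower bound for this problem that grows polynomially with $T$.

A related field is prediction with finitely many experts under a memory constraint, initiated in [22]. Peng and Rubinstein [19] obtain the nearly optimal regret $\tilde O(\sqrt{NT/S})$ for $N$ arbitrary experts against an oblivious adversary, and ask about structured classes. Their bound is vacuous for a fine discretization of our class. For exp-concave losses, the Online Newton Step [12] keeps $O(n^2)$ numbers. Logistic regression under the logarithmic loss, which is convex, is treated in [15,14,5].

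Memory lower bounds for learning were proved for parities by Raz [20], for noisy parities in [10,1], and for linear prediction in [4,21]. Coresets for logistic and sigmoid losses, including impossibility results, are studied in [17,23], and exact summaries for logistic regression are ruled out in [13]. The results on coresets and summaries concern preserving the cumulative loss or its minimizer. A predictor need not preserve either, and our algorithm compresses a different function.

We use several known techniques. The algorithm combines defensive forecasting [3], the merge-and-reduce scheme [2], and outlier removal in the style of Dunagan and Vempala [6]. The deterministic lower bound is a fooling argument related to the "mostly disjoint" sets of [16]. The randomized lower bound uses random disequations [8], the expansion of Forbes and Kelley [7], and density-restoring partitions [11]. Other memory bounds for planted distributions can be found in [9].

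Section 2 gives the protocol and the main theorems, and Section 3 applies them to the usual models. The algorithm is derived in Section 4. Sections 5–7 contain the proofs.

## 2 Prediction Protocol and Loss Bounds

After rescaling, the outcomes lie in $[0,1]$ and the attributes in $[-1,1]$. The horizon $T\ge16$ is known to Learner, and $S\ge1$ is an integer.

**Protocol 1.** Online bounded regression with $S$ bits of memory

> Learner starts in a fixed state $V_0\in\{0,1\}^S$
> **for** $t=1,\dots,T$ **do**
>   Reality announces $x_t\in[-1,1]^n$
>   Learner predicts $\gamma_t$, a function of $(t,V_{t-1},x_t)$
>   Reality announces $y_t\in[0,1]$
>   Learner stores $V_t\in\{0,1\}^S$, a function of $(t,V_{t-1},x_t,y_t)$
> **end for**

Learner's functions are arbitrary: we measure the memory carried between steps and do not restrict computation. A *randomized strategy* is a probability distribution over deterministic ones, so random bits are not charged to the memory. Clipping cannot increase the loss, so we assume $\gamma_t\in[0,1]$.

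Expert $\theta\in\mathbb R^n$ predicts $\sigma(\theta\cdot x_t)$, where $\sigma$ is the activation function. We write

$$L_T=\sum_{t=1}^T(\gamma_t-y_t)^2,\qquad L_T^\theta=\sum_{t=1}^T(\sigma(\theta\cdot x_t)-y_t)^2,\qquad R_T(B)=L_T-\min_{\|\theta\|\le B}L_T^\theta .$$

As in [25], we assume that

$$b:=\sup_{u\in[0,1],\,z\in\mathbb R}\left|\sigma'(z)^2+(\sigma(z)-u)\sigma''(z)\right|<\infty .$$

Taking $u=\sigma(z)$ shows that $\sigma'^2\le b$. We call $\sigma$ *regular* if, in addition, it is twice continuously differentiable, $\sigma'>0$, $\sigma(-\infty)=0$, $\sigma(\infty)=1$, and for some $H\ge1$

$$\sigma(1-\sigma)\,|\sigma''|\le H\,\sigma'^2 .\tag{1}$$

Throughout, $\sigma$ is regular. The letters $c$ and $C$ denote positive constants that depend only on $\sigma$ and may change from line to line.

**Theorem 1.** *Let $a>0$, $\kappa\in[T^{-1/2},1/4]$ and $\Lambda=\ln(nT(1+1/a))$. There is a deterministic strategy that keeps at most $Cn^6\Lambda^{11}/\kappa$ past examples, each with a weight and the prediction made on it, and guarantees for every $\theta\in\mathbb R^n$*

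$$L_T\le L_T^\theta+a\|\theta\|^2+\frac14\ln\det\Big(I+\frac ba\sum_{t=1}^Tx_tx_t^\top\Big)+6\kappa^2T+1.\tag{2}$$

*There is also a deterministic strategy with at most $Cn^7\Lambda^{12}/\kappa$ bits that guarantees for every $\theta\in\mathbb R^n$*

$$L_T\le L_T^\theta+a\|\theta\|^2+\frac n4\ln\Big(1+\frac{bT}a\Big)+6\kappa^2T+2.\tag{3}$$

Without their last two terms, (2) and (3) are the bounds of [25, Theorem 1]. For $\kappa=T^{-1/2}$ we lose only an additive constant. We have not optimized the powers of $n$ and $\Lambda$.

With $a=B^{-2}$, the bound of [25] gives $R_T(B)=O(n\ln T)$ whenever $B$ is polynomial in $T$. Our lower bounds lie in this range. The constant $C_0$ below depends only on $\sigma$.

**Theorem 2.** *Let $n\ge3$ and $B\ge T^{C_0}$. For every deterministic strategy with $S$ bits there is a sequence with outcomes in $\{0,1\}$ on which*

$$R_T(B)\ge c\,T/S^2-1 .$$

**Theorem 3.** *Let $n\ge C\ln^4T$ and $B\ge T^{C_0}$. For every randomized strategy with $S$ bits there is a distribution on $[-1,1]^n\times\{0,1\}$ such that, on independent examples drawn from it,*

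$$\mathbb E\,R_T(B)\ge\frac{c\,T}{S^2\ln^8T}-6 .$$

*For each $\varepsilon\in(0,1)$, the same holds in every dimension $n\ge C\varepsilon^{-4}$ with right-hand side $c_\varepsilon T^{1-\varepsilon}/S^2-6$, where $c_\varepsilon>0$.*

We do not determine the trade-off for small $B$, or its exact dependence on $n$.

## 3 Examples of the Models and Their Memory Requirements

Finiteness of $b$ for the first three models is shown in [25]. We check that each satisfies (1) with $H=1$.

### 3.1 Logistic Regression

For $\sigma(z)=1/(1+e^{-z})$ we have $\sigma'=\sigma(1-\sigma)$ and $\sigma''=\sigma'(1-2\sigma)$. Hence $\sigma(1-\sigma)|\sigma''|=\sigma'^2|1-2\sigma|\le\sigma'^2$.

### 3.2 Probit Regression

Let $\sigma=\Phi$ be the standard normal distribution function and $\varphi$ its density. Then $|\sigma''(z)|=|z|\varphi(z)$. Condition (1) follows from $\sigma(1-\sigma)\le1-\Phi(|z|)$ and Mills' inequality $|z|(1-\Phi(|z|))\le\varphi(z)$.

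### 3.3 Complementary Log-Log Regression

For $\sigma(z)=1-\exp(-e^z)$ and $u=e^z$,

$$\frac{\sigma(1-\sigma)|\sigma''|}{\sigma'^2}=\frac{|1-u|(1-e^{-u})}{u}\le1 .$$

For $u\le1$ this follows from $1-e^{-u}\le u$, and for $u\ge1$ from $u-1\le u$.

**Corollary 1.** *Fix one of these three models, a dimension $n\ge3$ and an exponent $C_1\ge C_0$. The minimax value $\mathcal R(T,S)$ of $R_T(T^{C_1})$ over deterministic strategies with $S$ bits satisfies*

$$c\,\frac T{S^2}-1\le\mathcal R(T,S)\le O\Big(\ln T+\frac{T\ln^{24}T}{S^2}\Big).$$

*Regret $O(\ln T)$ is attainable with $O(\sqrt T\ln^{12}T)$ bits and is not attainable with $o(\sqrt{T/\ln T})$ bits.*

*Proof.* The lower bound is Theorem 2. For the upper bound use (3) with $a=T^{-2C_1}$ and $\kappa=\max(T^{-1/2},Cn^7\Lambda^{12}/S)$. If this $\kappa$ exceeds $1/4$, use the trivial bound $T\le16\kappa^2T$. ∎

In the same way, Theorems 1 and 3 determine the randomized minimax regret up to logarithmic factors when $C\ln^4T\le n\le(\ln T)^{O(1)}$.

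### 3.4 Experts Whose Range Is Narrower than That of the Outcomes

The exponent 2 depends on the experts saturating exactly at the ends of the outcome interval. If they saturate inside it, restarting is essentially optimal.

**Theorem 4.** *Replace $\sigma$ by $\tau+(1-2\tau)\sigma$, where $0<\tau<1/2$. Then the two statements of Theorem 3 hold with the respective right-hand sides*

$$\frac{c\,\tau(1-2\tau)\,T}{S\ln^4T}-6\qquad\text{and}\qquad\frac{c_\varepsilon\,\tau(1-2\tau)\,T^{1-\varepsilon}}{S}-6 .$$

For comparison, restarting the AAGLM every $m$ steps on rounded data uses $O(mn\ln(nBT))$ bits and has regret $O(\lceil T/m\rceil n\ln(BT))$. So in this model logarithmic regret requires nearly as much memory as storing all the data.

## 4 Derivation of the Prediction Algorithm

The AAGLM gives expert $\theta$ a weight proportional to $\exp(-2L_t^\theta)$ times a Gaussian prior. Suppose that we try to estimate $L_t^\theta$ from a subsample, in a period when Learner predicts a small number $p$. An expert who predicts nearly 0 on most examples differs from Learner by about $p^2$ per step in squared distance. Errors of that order are affordable. But the expert may predict 1 on a fraction $p^2$ of the examples labelled 0, and noticing this takes a sample of size $p^{-2}$.

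We therefore change the weights so that every term carries the factor $|y-p|+p(1-p)$, which is small on the examples labelled 0. A sample of size about $p^{-1}$ will then suffice. Keeping the predictions in $[\kappa,1-\kappa]$ costs $O(\kappa^2)$ per step. This explains the memory $1/\kappa$ and the regret $\kappa^2T$.

Set

$$\alpha=\frac1{660\,(1+n\ln(1+bT/a))},\qquad \eta=2-660\alpha\in[1,2),\qquad J=\lceil\log_2T\rceil,\qquad\delta=\frac\alpha{2J}.$$

Let $P_0$ be the Gaussian distribution with density proportional to $e^{-a\eta\|\theta\|^2}$. Let $\Theta$ be the ball $\|\theta\|\le B_0$, where $B_0^2=1+(n+4T+2)/a$.

A *record* is a triple $\omega=(x,p,y)\in[-1,1]^n\times[\kappa,1-\kappa]\times[0,1]$. For a record and an expert $\theta$, put

$$v=p(1-p),\qquad \mu=|y-p|+v,\qquad\Delta=\sigma(\theta\cdot x)-p,\qquad h=\frac{\Delta^2}{v+|\Delta|}.$$

Let $\Psi_p(\lambda)=\ln\big(pe^{\lambda(1-p)}+(1-p)e^{-\lambda p}\big)$. We define the expert's *gain* $G$ and *allowance* $D$ by

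$$G=2\eta(y-p)\Delta-\Psi_p(2\eta\Delta)-330\alpha vh,\qquad D=\mu h .$$

Hoeffding's lemma gives $0\le\Psi_p(\lambda)\le\lambda^2/8$. Also $vh\le\Delta^2$ and $\eta-\eta^2/2=330\alpha\eta\ge330\alpha$. Therefore the gain dominates the regret:

$$G\ge\eta\big(2(y-p)\Delta-\Delta^2\big)=\eta\big((p-y)^2-(\sigma(\theta\cdot x)-y)^2\big).\tag{4}$$

The first lemma says that Learner can control the gain together with a small multiple of the allowance.

**Lemma 1.** *There is a grid $\mathcal P\subset[\kappa,1-\kappa]$ of at most $C\kappa^{-2}$ points with the following property. For every $x$ and every probability measure $\pi$ on $\Theta$, some $p\in\mathcal P$ satisfies*

$$\int e^{G+\alpha D}\,\pi(d\theta)\le e^{5\kappa^2}\qquad\text{for all }y\in[0,1].\tag{5}$$

The second says that the allowance pays for compression. For a finitely supported measure $\nu$ on records, we write $\nu G$ and $\nu D$ for the integrals of $G$ and $D$. They are functions of $\theta$.

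**Lemma 2.** *Let $\nu$ have mass at most $m$, where $m\ge1$. There is a measure $\tilde\nu$ of mass at most $m$, supported on at most $K=Cn^4\Lambda^6/(\delta^2\kappa)$ records of $\nu$, such that*

$$|\tilde\nu G-\nu G|+|\tilde\nu D-\nu D|\le\delta(\nu D+\kappa^2m)\qquad\text{for all }\theta\in\Theta.\tag{6}$$

*Its weights are integer multiples of $2^{-\lceil C\Lambda\rceil}$.*

Let $\mathrm{Compress}(\nu,m)$ be the first such measure in a fixed ordering of the finitely many candidates. The algorithm has registers $0,\dots,J$, which behave like the digits of a binary counter. When occupied, register $j$ holds a measure $\nu_j$ representing $2^j$ steps.

**Algorithm 1.** Defensive forecasting with a compressed history

> make all registers empty
> **for** $t=1,\dots,T$ **do**
>   $Z:=\sum_j\big(\nu_jG+(\alpha-j\delta)\,\nu_jD\big)$, summed over the occupied registers
>   let $\pi$ be the probability measure on $\Theta$ proportional to $e^{Z}P_0$
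>   read $x_t$ and predict the least $\gamma_t\in\mathcal P$ satisfying (5)
>   read $y_t$, let $\nu$ be the unit mass at $(x_t,\gamma_t,y_t)$, and set $j:=0$
>   **while** register $j$ is occupied **do**
>     $\nu:=\mathrm{Compress}(\nu+\nu_j,\,2^{j+1})$; empty register $j$; $j:=j+1$
>   **end while**
>   store $\nu$ in register $j$
> **end for**

Each compression lowers the coefficient of the allowance by $\delta$, which absorbs the term $\delta\,\nu D$ in (6).

## 5 Proof of Theorem 1

### 5.1 Proof of Lemma 1

Let $F(p,y)$ be the integral in (5). Fix $\theta$ and $p$, and let $y\in\{0,1\}$ be random with mean $p$. The variable

$$\mathcal E=\exp\big(2\eta(y-p)\Delta-\Psi_p(2\eta\Delta)\big)$$

has mean 1 and is at most $e^4$. We have $\mathbb ED=3vh$, and $e^{\alpha D}\le1+2\alpha D$ because $\alpha D\le1$. Hence

$$\mathbb E\big[\mathcal Ee^{\alpha D}\big]\le1+6e^4\alpha vh\le e^{330\alpha vh}.$$

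Integrating over $\theta$ gives

$$pF(p,1)+(1-p)F(p,0)\le1.\tag{7}$$

At $(p,y)=(\kappa,0)$ and at $(p,y)=(1-\kappa,1)$ we have $(y-p)\Delta\le\kappa^2$ and $\mu\le3v$. So $G+\alpha D\le4\kappa^2$ there, and both $F(\kappa,0)$ and $F(1-\kappa,1)$ are at most $e^{4\kappa^2}$.

If $F(\kappa,1)\le F(\kappa,0)$, take $p=\kappa$. If $F(1-\kappa,0)\le F(1-\kappa,1)$, take $p=1-\kappa$. Otherwise continuity gives a $p$ with $F(p,0)=F(p,1)$, and this common value is at most 1 by (7). In all cases $F(p,0),F(p,1)\le e^{4\kappa^2}$. Since $G+\alpha D$ is convex in $y$, the same bound holds for all $y\in[0,1]$.

Finally, $h$ is 1-Lipschitz in each of $\Delta$ and $v$, and $\Psi$ is smooth on $[0,1]\times[-4,4]$. Thus $G+\alpha D$ is Lipschitz in $p$ with an absolute constant. Moving $p$ to a grid of mesh $c\kappa^2$ costs a factor of at most $e^{\kappa^2}$. ∎

### 5.2 Linearization

Let $g=\sigma^{-1}$. Condition (1) says that $|(\ln g')'(p)|\le H/(p(1-p))$. Integrating from $1/2$, we get for all $p\in(0,1)$

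$$g'(p),\quad 1/g'(p),\quad|g(p)|\ \le\ C\,(p(1-p))^{-H}.\tag{8}$$

For a record define

$$\zeta=\frac{(x,-g(p))}{g'(p)}\in\mathbb R^{n+1},\qquad \ell=(\theta,1)\cdot\zeta=\frac{g(p+\Delta)-g(p)}{g'(p)} .$$

By (8), $\|\zeta\|$ and $|\ell|$ are at most $e^{C\Lambda}$ for $\theta\in\Theta$.

Suppose that $|\Delta|\le v/(4H)$, and let $s$ lie between $p$ and $p+\Delta$. Then $s(1-s)\ge3v/4$, so

$$\big|\ln\big(g'(s)/g'(p)\big)\big|\le\frac{4H|s-p|}{3v}\le\frac13 .$$

It follows that $|g'(s)/g'(p)-1|\le2H|s-p|/v$. Integrating in $s$ gives

$$|\ell-\Delta|\le H\Delta^2/v\le|\Delta|/4 .$$

Suppose instead that $|\Delta|>v/(4H)$. Then $h\ge cv$, and $|\ell|\ge3v/(16H)$ because $\ell$ increases with $\Delta$.

Next, $\Psi_p(\lambda)\le Cv\lambda^2$ for $|\lambda|\le4$, since $e^u\le1+u+Cu^2$ on $[-4,4]$. Together with $\Delta^2\le2h$ this gives $|G-2\eta(y-p)\Delta|\le CD$. Also $h\le|\Delta|\le h+v$.

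Combining these facts, we always have

$$D\ge c\mu\min(\ell^2/v,\,v),\qquad|G|\le C(D+\mu v),\qquad|G|+D\le C\mu.\tag{9}$$

If $|\ell|\le v/(8H)$, then $|\Delta|\le v/(4H)$, and we also have

$$c\mu\ell^2/v\le D\le C\mu\ell^2/v,\qquad|G-2\eta(y-p)\ell|\le CD.\tag{10}$$

### 5.3 Proof of Lemma 2

We prove (6) with an extra constant factor on the right. That factor does not depend on $\delta$, so running the construction with $\delta/C$ removes it. Put $\rho=\delta\kappa^3$, and note that $\ln(1/\rho)\le C\Lambda$.

*Step 1: removing outliers.* We claim that every finitely supported probability measure $\chi$ on records has a set $A$ with $\chi(A)\ge1/2$ such that

$$\max_A\ell^2\le N\,(E\ell^2+\rho)\qquad\text{for all }\theta\in\Theta.\tag{11}$$

Here $N=Cn\Lambda$, and $E$ is expectation under $\chi$ conditioned on $A$.

Let $\lambda=\rho/(1+B_0^2)$ and $\Sigma_A=\lambda I+\int_A\zeta\zeta^\top d\chi$. Start with $A$ equal to the support. As long as some $\omega\in A$ has $\zeta^\top\Sigma_A^{-1}\zeta>N$, remove it. This multiplies $\det\Sigma_A$ by

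$$1-\chi(\omega)\,\zeta^\top\Sigma_A^{-1}\zeta\le e^{-N\chi(\omega)}.$$

In total, $\ln\det\Sigma_A$ can fall by at most $(n+1)\ln(1+\max\|\zeta\|^2/\lambda)$. This is at most $N/2$ if the constant in $N$ is large enough. So at most half of the mass is removed. When the process stops, the Cauchy–Schwarz inequality gives, on $A$,

$$\ell^2\le N\,(\theta,1)^\top\Sigma_A(\theta,1)\le N(E\ell^2+\rho).$$

This proves the claim.

Both $v$ and $\mu$ lie in $[\kappa/2,2]$. Split the support of $\nu$ into $O(\Lambda^2)$ classes, on each of which $v\in[\bar v,2\bar v]$ and $\mu\in[\bar\mu,2\bar\mu]$ for some $\bar v,\bar\mu\ge\kappa/2$. In each class, extract a set $A$ as above and repeat on the normalized remainder, at most $\lceil\log_2(1/\rho)\rceil$ times. We obtain $O(\Lambda^3)$ disjoint *groups*, each satisfying (11). The leftover mass is at most $\rho m$. Discarding it causes an error of at most $C\rho m$ by (9).

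*Step 2: bounds within a group.* Fix a group, with normalized expectation $E$, and fix $\theta\in\Theta$. Let $\bar D=ED+\kappa^2$, and let $\ell_*$ be the maximum of $|\ell|$ on the group. Define

$$f=\begin{cases}G-2\eta(y-p)\ell&\text{if }\ell_*\le\bar v/(8H),\\ G&\text{otherwise,}\end{cases}\qquad U=|f|+D .$$

We claim that

$$EU\le CN\bar D,\qquad\max U\le CN\bar D/\kappa.\tag{12}$$

In the first case (10) holds on the whole group. So $U\le CD$, and by (11)

$$\max D\le C\frac{\bar\mu}{\bar v}\ell_*^2\le CN\frac{\bar\mu}{\bar v}(E\ell^2+\rho)\le CN(ED+\rho/\kappa)\le CN\bar D .$$

In the second case $\ell_*>\bar v/(8H)$, so the first inequality of (9) gives $D\ge c\bar\mu\bar v\,\ell^2/\ell_*^2$. By (11),

$$\bar\mu\bar v\le N\bar\mu\bar v\,\frac{E\ell^2+\rho}{\ell_*^2}\le CN(ED+\rho/\kappa)\le CN\bar D .$$

The other two inequalities of (9) give $EU\le C(ED+\bar\mu\bar v)$ and $\max U\le C\bar\mu\le C\bar\mu\bar v/\kappa$. This proves (12).

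*Step 3: sampling.* Let $\Theta_0$ be a net of $\Theta$ of mesh $\rho/\sqrt n$, with $\ln|\Theta_0|\le Cn\Lambda$. Draw $k$ independent records from the group. Call the sample *good* if, for all $\theta\in\Theta_0$, the sample means of $f$ and $D$ are within $\delta\bar D$ of $Ef$ and $ED$.

By (12), $EU^2\le CN^2\bar D^2/\kappa$. Bernstein's inequality bounds the probability of a bad sample by

$$4|\Theta_0|\exp(-ck\kappa\delta^2/N^2).$$

Take $k=\lceil CN^2n\Lambda/(\delta^2\kappa)\rceil$. The probability is then at most $\rho/(2+\ell_{\max})$, where $\ell_{\max}\le e^{C\Lambda}$ bounds $|\ell|$ over all records and all $\theta\in\Theta$.

*Step 4: restoring the linear term.* Associate with each sample its mean of the vector $(y-p)\zeta\in\mathbb R^{n+1}$. By Carathéodory's theorem, the expectation of this vector conditioned on goodness is a convex combination of its values at no more than $n+2$ good samples. Let $\tilde E$ be expectation under the same convex combination of their empirical measures.

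Conditioning on an event of probability $1-s$ changes the mean of a variable bounded by $\ell_{\max}$ by at most $2s\ell_{\max}$. Hence

$$\big|\tilde E[(y-p)\ell]-E[(y-p)\ell]\big|\le2\rho\qquad\text{for all }\theta\in\Theta .$$

The inequalities defining goodness survive convex combinations. So, in either case of the definition of $f$,

$$|\tilde EG-EG|+|\tilde ED-ED|\le2\delta\bar D+C\rho\tag{13}$$

on $\Theta_0$. Since $\sigma'^2\le b$, both $G$ and $D$ are $C\sqrt n$-Lipschitz in $\theta$. Thus (13) holds on all of $\Theta$, with a larger $C$.

Multiply each new measure by the mass of its group, and add the results. The support has $O(\Lambda^3nk)\le K$ records, and the total error is at most $C\delta(\nu D+\kappa^2m)$. Finally, round the weights down to multiples of $2^{-\lceil C\Lambda\rceil}\le\rho/K$. This adds an error of at most $C\rho$ and does not increase the mass. ∎

### 5.4 The Loss Bound

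Let $W=\int_\Theta e^ZdP_0$. During the while loop we count the carried measure $\nu$ in $Z$ at its current level $j$. Initially $W\le1$. By Lemma 1, adding a record multiplies $W$ by at most $e^{5\kappa^2}$.

Suppose that $\nu$ is the sum of two measures of level $j$ and is compressed to $\tilde\nu$, with $m=2^{j+1}$. By (6),

$$\tilde\nu G+(\alpha-(j+1)\delta)\,\tilde\nu D\le\nu G+(\alpha-j\delta)\,\nu D+\delta\kappa^2m,\tag{14}$$

$$\tilde\nu G+(j+1)\delta\,\tilde\nu D\ge\nu G+j\delta\,\nu D-\delta\kappa^2m.\tag{15}$$

There are at most $T/m$ compressions at this level, and at most $J$ levels at which they occur. So (14) gives, at the end,

$$\ln W\le(5+J\delta)\kappa^2T.$$

Let $G_t$ be the gain on the record of step $t$. By (15) and induction, a measure of level $j$ satisfies

$$\nu_jG+j\delta\,\nu_jD\ge\sum_tG_t-j\delta\kappa^22^j,$$

where the sum is over the steps it represents. Since $\alpha-j\delta\ge j\delta$ and $D\ge0$, inequality (4) shows that the final $Z$ is at least $\eta(L_T-L_T^\theta)-J\delta\kappa^2T$. As $2J\delta\le1$, we conclude that

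$$\eta L_T\le-\ln\int_\Theta e^{-\eta L_T^\theta}dP_0+6\kappa^2T.\tag{16}$$

Markov's inequality gives

$$P_0(\mathbb R^n\setminus\Theta)\le2^{n/2}e^{-a\eta B_0^2/2}\le e^{-2T}/2 .$$

The integrand in (16) lies in $[e^{-2T},1]$. So its integral over $\Theta$ is at least half of its integral over $\mathbb R^n$.

We estimate the latter as in [25, Section 6]. The Hessian of $L_T^\theta+a\|\theta\|^2$ is at most $2(aI+b\sum_tx_tx_t^\top)$. Expanding at a minimizer and evaluating the Gaussian integral gives

$$-\frac1\eta\ln\int_{\mathbb R^n}e^{-\eta L_T^\theta}dP_0\le\min_\theta\big(L_T^\theta+a\|\theta\|^2\big)+\frac1{2\eta}\ln\det\Big(I+\frac ba\sum_tx_tx_t^\top\Big).$$

The log-determinant is at most $n\ln(1+bT/a)$, and $1/(2\eta)\le1/4+165\alpha$. Replacing $1/(2\eta)$ by $1/4$ therefore costs at most $1/4$. Since $\eta\ge1$ and $1/4+\ln2<1$, we obtain (2). Since $1/\delta\le Cn\Lambda^2$, the registers hold at most $(J+1)K\le Cn^6\Lambda^{11}/\kappa$ records.

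For (3), run the algorithm on data rounded towards zero to $\lceil C\Lambda\rceil$ binary places. The bound is trivial if $a\|\theta\|^2>T$. For the other $\theta$, rounding changes each of $L_T$ and $L_T^\theta$ by at most $1/2$, with the predictions held fixed. A record and its weight now occupy $O(n\Lambda)$ bits, the prediction being stored as an index into $\mathcal P$. ∎

## 6 Proof of Theorem 2

### 6.1 Experts That Approximate Indicators

Encode an integer vector $u\in\{0,\dots,X\}^d$ by the input vector $x(u)$ that lists all monomials of degree at most 2 in $u$, divided by $X^2$ and padded with zeros. This requires $n\ge\binom{d+2}2$. Let $A$ be an affine form with integer coefficients, and put

$$\Gamma=\max\big(|g(T^{-2})|,\,|g(1-T^{-2})|\big).$$

There is a $\theta$ with $\theta\cdot x(u)=\Gamma(1-2A(u)^2)$ for all $u$. Its predictions are within $T^{-2}$ of the indicator of $\{A(u)=0\}$. So its cumulative loss is within $2/T$ of that of the indicator.

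By (8), $\Gamma\le CT^{2H}$. In our applications $d$, $X$ and the coefficients of $A$ are bounded by a fixed power of $T$. Hence $\|\theta\|\le T^{C_0}$ for a suitable $C_0$.

### 6.2 The Fooling Argument

Take $d=1$ and $X=T^3$, and call the numbers $1,\dots,X$ *items*. Expert $i$ is the indicator of item $i$. Put

$$k=4(S+1),\qquad m=\lceil e^{32}\rceil k^2,\qquad p=k/m.$$

Divide time into $\lfloor T/m\rfloor$ periods of length $m$. Fill the remaining steps with $u=0$ and $y=0$, on which the indicators suffer no loss.

Consider one period and a fixed state of Learner at its start. Draw a block of $m$ independent examples, each consisting of a uniform item and an independent label in $\{0,1\}$ with mean $p$. At each step Learner's advantage over the prediction 0 is $2\gamma y-\gamma^2$. Given the past and the current item,

$$\mathbb E\,e^{8(2\gamma y-\gamma^2)}\le\exp\big(p(e^{16\gamma}-1)-8\gamma^2\big)\le\exp\big(e^{16}p\gamma-8\gamma^2\big)\le\exp\big(e^{32}p^2/32\big).$$

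Since $e^{32}mp^2\le1$, the total advantage exceeds $1/4$ with probability at most $e^{-2+1/32}<1/4$. An item is repeated with probability at most $m^2/X\le1/4$. Call a block *admissible* if neither event occurs.

Admissible blocks have probability at least $1/2$. So there is a set $\mathcal B$ of admissible blocks, of probability at least $2^{-S-1}$, all of which leave Learner in the same state. Let $\beta$ be the fraction of items that never appear with label 1 in a block of $\mathcal B$. Then

$$2^{-S-1}\le(1-p\beta)^m\le e^{-k\beta},$$

so $\beta\le1/4$.

Fix a default block in $\mathcal B$, and assign a block to each item $i$ as follows.

- If $i$ appears with label 1 in some block of $\mathcal B$, take such a block. Expert $i$ has advantage 1 over the prediction 0, so Learner's regret to it is at least $3/4$.
- Otherwise take the default block. The regret is at least $-1/4$, or at least $-5/4$ if $i$ is one of the $m$ items in that block.

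Averaged over $i$, the regret in this period is at least

$$\frac34\cdot\frac34-\frac14\cdot\frac14-\frac mX\ge\frac14 .$$

The final state does not depend on $i$, so we can repeat the construction from it in the next period. This defines one sequence for each $i$. For some $i$, the regret to expert $i$ on its sequence is at least $\lfloor T/m\rfloor/4$. By Section 6.1,

$$R_T(B)\ge\frac14\Big\lfloor\frac Tm\Big\rfloor-\frac2T\ge c\,\frac{T}{S^2}-1 .\qquad∎$$

## 7 Proof of Theorems 3 and 4

We may assume $S\le T$. Otherwise the claimed bounds are negative, and the input $0$, with Bernoulli labels whose mean is the experts' common prediction, gives nonnegative expected regret.

### 7.1 The Distributions

Let $r\in[2,T]$ be an integer, to be chosen at the end. Put

$$k=\Big\lceil\frac{2\ln T}{\ln r}\Big\rceil,\qquad d=(k+1)(k+2),\qquad M=S+\lceil(k+1)\log_2T\rceil,$$

and let $q$ be a prime in $[2Mr,4Mr]$. Since $r^k\ge T^2$ and $2^k\le r^k$, we have

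$$T^kr^{k-d},\quad T^k2^kr^{1-d/2},\quad T^k2^{S-M},\quad T(2M/q)^k\ \le\ 1/T.\tag{17}$$

An example is a triple $e=(u,s,y)$ with $u\in\{0,\dots,r-1\}^d$, $s\in\{0,\dots,q-1\}$ and $y\in\{0,1\}$. Its input vector encodes $(u,s)$ as in Section 6.1, so we need $n\ge\binom{d+3}2$.

Under the distribution $Q$, the three components are independent, $u$ and $s$ are uniform, and $y$ has mean $p\in(0,1)$. For $w\in\{0,\dots,q-1\}^d$, let $Q_w$ have density $1+\phi_w$ with respect to $Q$, where

$$\phi_w(e)=(1-y)\,\frac{1-q\,\mathbf 1\{s\equiv w\cdot u \pmod q\}}{q-1}\in[-1,1].$$

Under $Q_w$ the label still has mean $p$, and examples labelled 1 are still uniform. Examples labelled 0 never satisfy $s\equiv w\cdot u$. We write $\mathbb E_w$ for the average over a uniform $w$.

**Lemma 3.** *Fix a deterministic strategy with $S$ bits and a step $t\le T$. The laws of $V_t$ under $Q^t$ and under the mixture $\mathbb E_wQ_w^t$ are within $5/T$ in total variation.*

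*Proof.* For a set $I$ of steps, write $\phi_w^I=\prod_{i\in I}\phi_w(e_i)$. Call $I$ *degenerate* if the vectors $u_i$, $i\in I$, are linearly dependent modulo $q$.

A subspace of dimension $j$ is parametrized by $j$ of its coordinates, so it contains at most $r^j$ of the possible vectors $u$ (this observation is Odlyzko's [18]). Hence $I$ is degenerate with probability at most $r^{|I|-d}$. If $I$ is nonempty and not degenerate, the residues $w\cdot u_i$ are independent and uniform. In that case

$$\mathbb E_w\phi_w^I=0,\qquad\mathbb E_w|\phi_w^I|\le(2/q)^{|I|}.\tag{18}$$

Applying this to two independent examples gives, for every function $f$ with $|f|\le1$,

$$\mathbb E_w\big|\mathbb E_Q[f\phi_w]\big|\le\Big(\mathbb E_{Q^2}\big[f(e_1)f(e_2)\,\mathbb E_w\phi_w^{\{1,2\}}\big]\Big)^{1/2}\le r^{1-d/2}.\tag{19}$$

Following [7], we expand the density and group the large sets $I$ by their $k$-th smallest element:

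$$\prod_{i\le t}(1+\phi_w(e_i))=1+\sum_{1\le|I|<k}\phi_w^I+\sum_{j\le t}\Xi_{w,j}\prod_{j<i\le t}(1+\phi_w(e_i)),$$

where $\Xi_{w,j}$ is the sum of $\phi_w^I$ over all $I$ with $|I|=k$ and $\max I=j$. Multiply this identity by the indicator of an event determined by $V_t$, and average over $w$ and $Q^t$.

By (18), the terms with $1\le|I|<k$ contribute at most $T^kr^{k-d}$ in absolute value. In the $j$-th term of the last sum, integrate out the examples after step $j$. This leaves $\Xi_{w,j}$ multiplied by a number in $[0,1]$ that depends only on $w$ and $V_j$. It therefore remains to bound

$$\sum_{j\le t}\ \sum_{z\in\{0,1\}^S}\mathbb E_w\Big|\mathbb E_{Q^j}\big[\Xi_{w,j}\mathbf 1\{V_j=z\}\big]\Big|.\tag{20}$$

We partition each event $\{V_j=z\}$ into *cells* and a remainder, as in [11]. All probabilities are under $Q^j$. While the unassigned part $A$ has probability at least $2^{-M}$, choose a maximal set $F\subseteq\{1,\dots,j\}$ for which there are values $e_F^*$ with

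$$\Pr(e_F=e_F^*\mid A)\ge2^{|F|}\Pr(e_F=e_F^*).$$

The empty set qualifies, so such an $F$ exists. Split off the nonempty cell $A\cap\{e_F=e_F^*\}$.

The displayed inequality implies $2^{|F|}\le1/\Pr(A)$, so $|F|\le M$. For any $I'$ disjoint from $F$, the law of $e_{I'}$ conditioned on the cell has density at most $2^{|I'|}$ with respect to $Q^{|I'|}$. Otherwise $F\cup I'$ would qualify, contradicting maximality.

The sum (20) involves at most $T^k$ sets $I$ altogether. We split it into three parts by the triangle inequality.

1. *Remainders.* For each $j$ they have total probability at most $2^{S-M}$. They contribute at most $T^k2^{S-M}$.

2. *Cells and sets $I\not\subseteq F$.* Given $w$, the factors indexed by $I\cap F$ are constant on the cell and are bounded by 1. Write the conditional expectation of the remaining product using the density of $e_{I\setminus F}$. This density is at most $2^k$ and does not depend on $w$. Fix all but one of these examples, bound their factors by 1, and apply (19) to the last one. We get $\mathbb E_w|\mathbb E[\phi_w^I\mid\text{cell}]|\le2^kr^{1-d/2}$. The total contribution is at most $T^k2^kr^{1-d/2}$.

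3. *Cells and sets $I\subseteq F$.* Each cell has at most $M^k$ such sets. By (18), the nondegenerate ones contribute at most $T(2M/q)^k$ in total. The degenerate ones contribute at most $\sum_I\Pr(I\text{ is degenerate})\le T^kr^{k-d}$.

Together with the terms of low degree, we have five contributions. Each is at most $1/T$ by (17). ∎

### 7.2 The Regret

Fix a deterministic strategy and a step $t$. Modify the strategy at step $t$ so that it stores the bit $\mathbf 1\{(\gamma_t-y_t)^2>\lambda\}$. Apply Lemma 3 and integrate over $\lambda\in[0,1]$. This shows that the expected loss at step $t$ under the mixture is within $5/T$ of its value under $Q$.

Under $Q$ the label is independent of the prediction, so that value is at least $p(1-p)$. Sum over $t$ and average over the randomness of the strategy. We find that for every randomized strategy there is a $w$ such that, under $Q_w$,

$$\mathbb EL_T\ge Tp(1-p)-5.\tag{21}$$

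Given $y=1$, the congruence $s\equiv w\cdot u$ has probability $1/q$. When it holds, $w\cdot u-s=jq$ for an integer $0\le j<dr$. So for some $j$, the event

$$\mathcal A=\{w\cdot u-s-jq=0\}$$

has probability at least $1/(drq)$ given $y=1$. It has probability 0 given $y=0$. By Section 6.1, an expert of norm at most $B$ approximates its indicator.

For Theorem 3, take $p=1/(2drq)$. The indicator has expected loss at most $p(1-2p)$ per step. By (21) and $q\le4Mr$,

$$\mathbb E\,R_T(B)\ge Tp^2-6\ge\frac{T}{64\,d^2r^4M^2}-6.\tag{22}$$

For Theorem 4, take $p=\tau$. The same $\theta$ now predicts, to within $T^{-2}$, the value $1-\tau$ on $\mathcal A$ and $\tau$ elsewhere. That rule has expected loss at most $\tau(1-\tau)-\tau(1-2\tau)/(drq)$ per step. Hence

$$\mathbb E\,R_T(B)\ge\frac{\tau(1-2\tau)\,T}{4\,dr^2M}-6.\tag{23}$$

If $r=2$, then $d=O(\ln^2T)$ and $M=O(S\ln^2T)$, and dimension $O(\ln^4T)$ suffices. If $r=\lceil T^{\varepsilon/5}\rceil$, then $d=O(\varepsilon^{-2})$ and $M=O(\varepsilon^{-1}S\ln T)$, and dimension $O(\varepsilon^{-4})$ suffices. Substituting these two choices into (22) and (23) proves both theorems. ∎
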